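\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\conv}{\operatorname{conv}}

\title{\bfseries Rigidity of storage value functions\\ by comparing two optimal schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate value function of several energy stores at one node is convex
and piecewise linear. Girard proved that its walls have very few possible
directions: for two lossy stores they are vertical, horizontal or on one of
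four lines through the origin, and for any number of stores with a common
charge--discharge coefficient they have the form $s_i=\mathrm{const}$ or
$s_i=s_j$. We prove both theorems, under their original hypotheses, from one
first-order optimality condition. Take an optimal schedule on each side of a
wall. With two stores, the last hour at which the schedules differ gives the
result. With a common coefficient, one cycle in their difference does. No
induction on the recursion and no calculus of polyhedral faces is needed. In
the second case the cycle also identifies the constants, which bounds the size
of the value function independently of the horizon.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two batteries at the same node interact only through the hourly cost of their
total load. If the energy left in them at the end is paid at prices
$s=(s_1,s_2)$, the best profit $F(s)$ is a convex piecewise-linear function.
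Girard~\cite{Girard} computes $F$ hour by hour and proves that its breaklines
have at most six directions, however long the horizon, and that the oblique
ones pass through the origin. He proves a companion theorem for $d$ stores
sharing one coefficient.

Both facts can be seen on the schedules. Along a wall of $F$, two schedules
with different final levels are optimal, and so is the segment between them.
In the interior of that segment, every quantity that varies along it is clear
of its bounds. Such quantities can be perturbed in either direction, so the
perturbation must leave the profit unchanged. This is a linear equation in
$s$, valid on the whole wall, and a simple perturbation gives a simple
equation.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A short proof of both rigidity theorems}
(Section~\ref{sec:walls}): directional stationarity~\cite[Theorem~2]{Girard}
and the realized-walls theorem~\cite[Theorem~3]{Girard} follow from
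Lemma~\ref{lem:wall}, each by one choice of perturbation.
\item \emph{The wall positions under a common coefficient}
(Section~\ref{subsec:many}): up to a known factor they are slopes of the hourly
curves, or zero. The size bound of~\cite[Corollary~3]{Girard}, which depends on
a set of positions measured on each instance, becomes a bound in terms of the
data.
\item \emph{A limit to both statements} (Section~\ref{subsec:three}): with
three stores, one of them lossy, and hour-dependent power boxes, the recursion
can realize infinitely many directions.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:block} writes each carried object as the value of one concave
program. Section~\ref{sec:walls} proves the two theorems, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} proves the
size bound and the three-store example; the theorems use neither.

\subsection{Related work and positioning}

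Table~\ref{tab:positioning} compares the argument with that of~\cite{Girard},
the only earlier proof of these theorems known to us.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:positioning}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Girard~\cite[Appendices B and C]{Girard} & this paper\\
\midrule
object examined & face complex of the value function & two optimal schedules\\
method & two inductive invariants, ten lemmas & one first-order condition\\
two stores & edges of Minkowski sums of epigraphs & the last hour of disagreement\\
$d$ stores & a lattice of partial partitions & one cycle\\
positions, $d$ stores & measured on each instance & explicit\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The inductive proof.}
The model and both direction theorems are due to Girard. His proof identifies
walls with edges of the primal subdivision. It then shows that an invariant on
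the orientations and slopes of faces holds for the hourly cost and survives
restriction and infimal convolution. In the plane he also names slopes times
coefficients as the expected wall positions~\cite[Section~7.1]{Girard}, leaving
their completeness to a run-time check. We use none of his lemmas.

\paragraph{Cycles in network flows.}
Comparing two flows through the cycles in their difference is
classical~\cite{Rockafellar1984}. It underlies the sensitivity theory of Granot
and Veinott~\cite{GranotVeinott} and the description of edge directions of flow
polyhedra by Onn, Rothblum and Tangir~\cite{OnnRothblumTangir}. Our $d$-store
proof applies this idea. Once the problem is seen as a network, the normals
$e_i$ and $e_i-e_j$ are also what the M-convexity of minimum-cost
flows~\cite{MurotaShioura} predicts. M-convexity alone does not locate the
walls, and it does not cover losses.

\paragraph{Polyhedra of storage schedules.}
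Mukhi, Loho and Abate~\cite{Mukhi} describe the schedules of lossless devices
as generalized polymatroids. Morales~\cite[Proposition~1]{Morales}, completing
a result of Bakhshi and Ostrowski, characterises the extreme schedules of one
store by two-sided perturbations. One of these changes a single control after
the last active level bound, and our two-store proof makes the same move.

\section{The carried object: one program for the whole recursion}
\label{sec:block}

\subsection{The block and its hourly step}

There are $d$ stores. A control $x_i$ changes the level $\ell_i$ of store $i$
by $x_i$ and draws the load $L_i(x_i)$, equal to $c_i^-x_i$ if $x_i<0$ and to
$c_i^+x_i$ otherwise. The cost of hour $t$ is
\[
G_t(x)=\psi_t\Bigl(\sum_i L_i(x_i)\Bigr)+\iota_{B_t}(x).
\]
Here $\psi_t:\R\to\R$ is convex and piecewise linear, the power box $B_t$ is a
product of non-empty compact intervals, and $\iota_B$ is $0$ on $B$ and
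$+\infty$ elsewhere. We always work in one of the two regimes
of~\cite{Girard}:
\begin{itemize}
\item[(L)] \emph{losses}: $0<c_i^-\le c_i^+$ for all $i$, and every $\psi_t$ is
non-decreasing;
\item[(C)] \emph{common coefficient}: $c_i^-=c_i^+=c$ for all $i$, with no
monotonicity assumption.
\end{itemize}
In either regime $G_t$ is convex.

The forward recursion starts from $Z=\iota_{B_0}$, where $B_0$ is a point
(pinned end) or the level box $\prod_i[0,E_i]$ (free end). It applies
restrictions and infimal convolutions,
\[
Z\mapsto Z+\iota_H,\qquad
Z\mapsto Z\infconv G_t=\inf_x\{Z(\cdot-x)+G_t(x)\},
\]
where $H$ is a half-space $\{\ell_i\ge0\}$ or $\{\ell_i\le E_i\}$. The backward
recursion takes the hours in reverse order and uses $G_t(-\,\cdot)$. A
\emph{carried object} is the conjugate
$F(s)=\sup_\ell\{\langle s,\ell\rangle-Z(\ell)\}$ of any $Z\not\equiv+\infty$
reached in this way. Read on $F$, the two operations are the one-sided gradient
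clamp and the gadget addition of~\cite{Girard}, so the definition includes
every intermediate object of that paper.

\subsection{Unrolling the recursion}

Consider a forward object after $T$ convolutions. Treat the initial level as
the control $x_0\in B_0$ of an extra hour with $\psi_0=0$. Let $I_t$ be the
intersection of the half-spaces imposed after hour $t$ and before the next
hour. It is a product of closed, possibly unbounded, intervals. A
\emph{schedule} is a sequence $x=(x_0,\dots,x_T)$ with $x_t\in B_t$ and
$\ell_t\in I_t$ for all $t$, its levels and loads being
\[
\ell_t=x_0+\dots+x_t,\qquad z_t=\sum_iL_i(x_{it}).
\]
By the definition of the two operations, $Z(\ell)$ is the least cost of a
schedule with $\ell_T=\ell$. Hence
\begin{equation}
F(s)=\max_{\text{schedules }x}\
\Bigl\{\langle s,\ell_T\rangle-\sum_{t=0}^T\psi_t(z_t)\Bigr\}.
\label{eq:program}
\end{equation}
The schedules form a polytope, on which the objective is concave. This polytope
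splits into finitely many polytopes on which the cost is affine, and the
maximum is attained at one of their vertices. So $F$ is a maximum of finitely
many affine functions.

We use only~\eqref{eq:program}, with arbitrary boxes $I_t$, and this covers the
backward recursion too. Indeed, for a backward object, $Z(-\,\cdot)$ obeys the
forward recursion with the hours renumbered and with $B_0$ and the half-spaces
reflected, so $F(-s)$ has the form~\eqref{eq:program}. Inflows would translate
the boxes $I_t$ and add a linear function to $F$, which changes none of the
conclusions below.

\begin{definition}[Realized wall]
A \emph{region} of $F$ is a maximal full-dimensional polyhedron on which $F$ is
affine. A \emph{wall}, or \emph{breakline} when $d=2$, is an intersection of
two regions that has dimension $d-1$.
\end{definition}

Distinct regions of a convex function have distinct gradients. A wall spans the
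hyperplane on which its two affine pieces agree, so the difference of their
gradients is a non-zero normal to it.

\section{Reading a wall on two schedules}
\label{sec:walls}

\subsection{The equation of a wall}

Fix a wall $W=R\cap R'$ of~\eqref{eq:program}. The objective of any schedule is
an affine minorant of $F$ with gradient $\ell_T$. Let $x$ be optimal at an
interior point of $R$. Its minorant touches $F$ there, and therefore equals $F$
on all of $R$. Choose $x'$ in the same way for $R'$, and put $\delta=x-x'$.
Then $\ell_T-\ell_T'$ is a non-zero normal to $W$. By concavity, every schedule
$x'+\theta\delta$ with $0\le\theta\le1$ is optimal for every $s\in W$.

Along this segment the finitely many functions $L_i(x_{it})$ and $\psi_t(z_t)$
are piecewise linear in $\theta$. Fix $\bar\theta\in(0,1)$ near which they are
all affine, and let $\bar x=x'+\bar\theta\delta$. Say that a control $x_{it}$,
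a level $\ell_{it}$ or a load $z_t$ \emph{moves} if its derivative in $\theta$
at $\bar\theta$ is non-zero. A moving quantity sweeps an open interval around
its value at $\bar x$. Consequently, at $\bar x$:
\begin{enumerate}
\item[(i)] every moving control or level is strictly inside its bounds;
\item[(ii)] $L_i$ is linear near a moving control $\bar x_{it}$, with slope
$c_{it}\in\{c_i^-,c_i^+\}$;
\item[(iii)] $\psi_t$ is affine near a moving load $\bar z_t$, with some slope
$p_t$.
\end{enumerate}
For the other controls and loads put $c_{it}=c_i^+$ and $p_t=0$. To a variation
$w=(w_0,\dots,w_T)$ of the controls associate the level and load rates
\[
\lambda_t(w)=w_0+\dots+w_t,\qquad \zeta_t(w)=\sum_ic_{it}w_{it}.
\]
Thus a control, level or load moves exactly when $\delta_{it}$,
$\lambda_{it}(\delta)$ or $\zeta_t(\delta)$, respectively, is non-zero, and the
normal to $W$ is $\lambda_T(\delta)$. Call $w$ \emph{admissible} if it changes
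only moving quantities, that is, if $w_{it}$, $\lambda_{it}(w)$ and
$\zeta_t(w)$ vanish wherever the corresponding numbers for $\delta$ do.

\begin{lemma}[Wall equation]
\label{lem:wall}
If $w$ is admissible, then
$\langle s,\lambda_T(w)\rangle=\sum_tp_t\,\zeta_t(w)$ for every $s\in W$.
\end{lemma}

\begin{proof}
By (i), $\bar x+hw$ is a schedule for all small $h$ of either sign. By (ii) and
(iii), its objective differs from that of $\bar x$ by
$h\bigl(\langle s,\lambda_T(w)\rangle-\sum_tp_t\zeta_t(w)\bigr)$. Since
$\bar x$ is optimal, the coefficient of $h$ is zero.
\end{proof}

\subsection{Two stores: the last hour of disagreement}

\begin{theorem}[Directional stationarity; {\cite[Theorem~2]{Girard}}]
\label{thm:two}
Let $d=2$ and assume \textup{(L)}. Every breakline of every carried object is
vertical, horizontal, or contained in one of the lines
$c_2^{\tau}s_1=c_1^{\sigma}s_2$ with $\sigma,\tau\in\{-,+\}$.
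\end{theorem}

\begin{proof}
The statement is invariant under $s\mapsto-s$, so we may
use~\eqref{eq:program}. Suppose that $W$ is neither vertical nor horizontal.
Then both coordinates of its normal $\lambda_T(\delta)$ are non-zero. Let $t$
be the last hour with $\delta_t\ne0$. Since
$\lambda_t(\delta)=\dots=\lambda_T(\delta)$, both levels move at every hour
from $t$ on. We vary hour $t$ alone, so that only these levels change and
$\lambda_T(w)=w_t$.

If only the control of store $i$ moves at hour $t$, then
$\zeta_t(\delta)=c_{it}\delta_{it}\ne0$, so the load moves too. Hence $w_t=e_i$
is admissible, and Lemma~\ref{lem:wall} gives $s_i=c_{it}p_t$ on $W$, contrary
to our assumption.

So both controls move. The variation $w_t=(c_{2t},-c_{1t})$ has
$\zeta_t(w)=0$ and is admissible. Lemma~\ref{lem:wall} gives
$c_{2t}s_1=c_{1t}s_2$ on $W$.
\end{proof}

\begin{remark}[Zero coefficients]
The extension to $0\le c_i^-\le c_i^+$ in~\cite[Appendix~B]{Girard} takes one
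more line. If a moving control of hour $t$ has $c_{it}=0$, then $w_t=e_i$ is
admissible and gives $s_i=0$ on $W$, which was excluded. Otherwise the proof is
unchanged.
\end{remark}

\subsection{Any number of stores: one cycle}
\label{subsec:many}

Let $P$ consist of $0$ and the slopes of the hourly curves. Put $A=cP$ for the
forward recursion and $A=-cP$ for the backward one. The next statement
is~\cite[Theorem~3]{Girard}, with the additional conclusion that $a\in A$.

\begin{theorem}[Realized walls and their positions]
\label{thm:many}
Assume \textup{(C)}. Every wall of every carried object is contained in a
hyperplane $\{s_i=s_j\}$ with $i\ne j$, or in a hyperplane $\{s_i=a\}$ with
$a\in A$.
\end{theorem}

\begin{proof}
By reflection it suffices to treat~\eqref{eq:program}, with $A=cP$. Form a
graph with a root $o$, a vertex $v_t$ for each hour, and a vertex $(i,t)$ for
each store and hour. Writing $(i,T+1)=o$, give it the following arcs, and let a
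variation $w$ put the indicated flows on them:
\[
o\xrightarrow{\ \sum_iw_{it}\ }v_t,\qquad
v_t\xrightarrow{\ w_{it}\ }(i,t),\qquad
(i,t)\xrightarrow{\ \lambda_{it}(w)\ }(i,t+1).
\]
Conservation at $v_t$ and at $(i,t)$ says precisely that the first and third
flows are these sums of the second. Variations are therefore the same thing as
signed circulations. As $\zeta_t(w)=c\sum_iw_{it}$, a circulation is admissible
if it uses only arcs on which $\delta$ has non-zero flow.

Choose $i$ with $\lambda_{iT}(\delta)\ne0$. The net flow of $\delta$ across any
cut is zero, so the arc $(i,T)\to o$ is not a bridge of the support of
$\delta$. It therefore lies on a simple undirected cycle in that support. Let
$w$ send one unit round the cycle, entering $o$ by this arc. Then $w$ is
admissible, and it uses exactly one other arc at $o$.
\begin{itemize}
\item If that arc is $(j,T)\to o$, then $\lambda_T(w)=e_i-e_j$ and no load
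changes. Lemma~\ref{lem:wall} gives $s_i=s_j$ on $W$.
\item If it is $o\to v_t$, then $\lambda_T(w)=e_i$, $\zeta_t(w)=c$, and no
other load changes. Lemma~\ref{lem:wall} gives $s_i=cp_t$ on $W$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}[Size, independently of the horizon]
\label{cor:size}
Assume \textup{(C)} and let $n=|P|$. Every carried object is affine on each
chamber of the arrangement of the at most $dn+d(d-1)/2$ hyperplanes of
Theorem~\ref{thm:many}. It has at most $(n+1)(n+2)\cdots(n+d)$ regions.
\end{corollary}

The proof is in Appendix~\ref{app:proofs}.

\subsection{Where rigidity stops: three stores with losses}
\label{subsec:three}

With three stores, two of them can pass energy back and forth while the third
waits, losing a fixed fraction on each round trip. Girard asks whether the
realized directions remain finite in number for $d\ge3$ when the coefficients
differ~\cite[Section~10]{Girard}. With hour-dependent power boxes, which his
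hypotheses allow, they need not.

\begin{proposition}[Infinitely many realized directions]
\label{prop:three}
Let $d=3$, $E_1=E_2=E_3=1$ and $c_1^-=\eta\in(0,1)$, all other coefficients
being $1$. There is a sequence of hourly data satisfying \textup{(L)} such
that, for every $k\ge0$, the forward object after $6k+1$ hours has a wall in
the plane $\{s_3=\eta^ks_2\}$.
\end{proposition}

The construction is in Appendix~\ref{app:proofs}.

\section{Discussion and conclusion}
\label{sec:conclusion}

An oblique wall passes through the origin because it records a transfer between
two stores that changes no load, and hence costs nothing. Its direction is the
exchange rate of that transfer. With two stores the transfer can be made within
one hour, which leaves at most four rates. With a common coefficient it may
take many hours, but its rate is always one.

Two questions are left aside. We do not determine the positions of the vertical
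and horizontal breaklines for two lossy stores. Also,
Proposition~\ref{prop:three} prescribes some controls through its power boxes,
so it does not decide whether the directions are finite in number when the
power box is the same at every hour.

\begin{thebibliography}{9}

\bibitem{Girard}
R.~Girard.
Exact value functions and sensitivities for energy storage by fast Legendre
transforms.
arXiv:2610.31213, 2026.

\bibitem{Rockafellar1984}
R.~T. Rockafellar.
\emph{Network Flows and Monotropic Optimization}.
Wiley, 1984.

\bibitem{GranotVeinott}
F.~Granot and A.~F. Veinott, Jr.
Substitutes, complements and ripples in network flows.
\emph{Mathematics of Operations Research} 10(3):471--497, 1985.

\bibitem{OnnRothblumTangir}
S.~Onn, U.~G. Rothblum and Y.~Tangir.
Edge-directions of standard polyhedra with applications to network flows.
\emph{Journal of Global Optimization} 33:109--122, 2005.

\bibitem{MurotaShioura}
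K.~Murota and A.~Shioura.
Extension of M-convexity and L-convexity to polyhedral convex functions.
\emph{Advances in Applied Mathematics} 25:352--427, 2000.

\bibitem{Mukhi}
K.~Mukhi, G.~Loho and A.~Abate.
Exact characterization of aggregate flexibility via generalized polymatroids.
arXiv:2503.23458.

\bibitem{Morales}
J.~M. Morales.
The polyhedral structure of energy storage operations: convex hull and valid
inequalities.
arXiv:2506.21470.

\end{thebibliography}

\appendix

\section{Proofs of the two complements}
\label{app:proofs}

\paragraph{Proof of Corollary~\ref{cor:size}.}
Suppose that an open chamber meets the interiors of two regions. Join these
interiors by a segment in the chamber, chosen generically so that it misses
every intersection of regions of dimension at most $d-2$. The segment leaves
the first region through a wall, contrary to Theorem~\ref{thm:many}. So each
chamber lies in one region. A chamber is specified by an ordering of
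$s_1,\dots,s_d$ among the at most $n$ points of $A$. Inserting the coordinates
one at a time leaves at most $n+i$ places for $s_i$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:three}.}
Start from empty stores and impose the level box after every hour. Take
$\psi_t(z)=\max(z-r_t,0)$ with $r_t\in\{0,1\}$, and fix at zero every control
not mentioned below. We follow the set $K$ of levels reachable at zero cost,
that is, with $z_t\le r_t$ at every hour.

In the first hour let the controls of stores $2$ and $3$ range over $[0,1]$,
with $r=1$. Then $K=\conv\{0,e_2,e_3\}$.

For $\{i,j\}=\{1,2\}$, a \emph{transfer} from $j$ to $i$ takes three hours. In
the first, $x_j\in[-1,0]$, $x_i\in[0,1]$ and $r=0$. In the other two, $r=1$,
and $x_j$ is fixed at $+1$ and then at $-1$. These two hours cost nothing and
have no net effect, but they are feasible exactly when store $j$ enters them
empty. So at zero cost the first hour has $x_j=-\ell_j$ and any
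$x_i\in[0,c_j^-\ell_j]$, where $\ell_j$ is the level before the transfer. For
$0<a\le1$, the transfer therefore turns $K=\conv\{0,ae_j,e_3\}$ into
$\conv\{0,c_j^-ae_i,e_3\}$.

Alternate transfers from $2$ to $1$ and from $1$ to $2$. After $6k+1$ hours,
$K=\conv\{0,\eta^ke_2,e_3\}$. The maximum in~\eqref{eq:program} can be taken
over finitely many schedules, and those of positive cost are not optimal for
$s$ near $0$. Near the origin, then,
\[
F(s)=\max_{\ell\in K}\langle s,\ell\rangle=\max\{0,\ \eta^ks_2,\ s_3\},
\]
and this function has a wall in $\{s_3=\eta^ks_2\}$.\hfill$\square$

\end{document}
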